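# A Separation Theorem for Online Optimization Under Adversarial Memory Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study online optimization by a player whose finite memory is perturbed between rounds by a computationally unbounded adversary that sees the memory. Losses are bounded and fixed in advance, and computation within a round is error-free. Suppose the memory has $S$ bits, of which a zero-error code can protect $c$. For every perturbation model and every update rule, we prove that $m$ perturbations can reduce the information retained about an earlier state to at most $c+2^{-m}(S-c)$ bits. For some memories this is exact to within $m$ bits. We then prove a separation theorem for every game whose loss class contains a constant function. If all $T$ rounds may be perturbed, no player beats a reliable memory of $c+O(\log T+\log\log S)$ bits, up to a factor $O(\log ST)$ in the horizon and one unit of regret. For $k\le T/4$ perturbations and sufficiently large $S$ and $c$, we determine the minimax regret of prediction with expert advice up to logarithmic factors, under every perturbation model. For affine losses on a cube, we show that duplicating the state and averaging divides the effective number of perturbations by $\Theta(\log S)$, and that this is optimal, when $S$ lies between a polynomial and an exponential threshold.

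**Index Terms**—Adversarial perturbations, data processing inequalities, finite memory, online optimization, zero-error capacity.

## I. INTRODUCTION

We consider online optimization [2], [3] on unreliable hardware. A player repeatedly makes a decision, observes a loss function chosen by Nature, and updates its memory. A second opponent, the adversary, may alter that memory on $k$ of the $T$ rounds.

Donmez, Raginsky and Singer [1] introduced this problem, motivated in part by nanoscale circuits. They showed that perturbations can defeat the weighted average algorithm. They also showed that averaging two stored distributions, at most one of which is perturbed, restores Hannan consistency when $k$ grows slowly enough. Their player neither detects nor corrects errors.

This raises a basic design question: can a learning algorithm use unreliable memory better than an error-correcting code can? There is reason to expect so. A learner may keep a list of candidate states, hedge among them, and let later losses decide. Lists can survive perturbations under which unique decoding is impossible.

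We show that, with finite memory and an unbounded adversary that sees it, the advantage lasts for only logarithmically many perturbations. Let $S$ be the memory size and $c$ its one-shot zero-error capacity [4], both in bits.

- Information in excess of $c$ is at most $2^{-m}(S-c)$ bits after $m$ suitably chosen perturbations, whatever the player computes in between (Theorem 1).
- About $\log S$ perturbations can force the state, with small error, through a bottleneck of little more than $c$ bits (Theorem 2). Consequently, under persistent perturbations, coding and learning can be designed separately at a logarithmic cost, provided the loss class contains a constant function (Theorem 3).
- With $N$ experts, $k\le T/4$, $S\ge N\log(T+1)$ and $c\ge\mathrm{polylog}(NT)$, the minimax regret is $\sqrt{T(1+\min\{k,N/c\})}$ up to logarithmic factors (Theorem 4). The player may as well either code its state or leave it unprotected.
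- With affine losses on $[-1,1]^d$ and two registers, either of which may be overwritten, the minimax regret is $\Theta(\min\{T,\sqrt{dT(1+k/\log S)}\})$. This holds for $k\le T/4$ and $S$ between order $(d\log T)^2$ and $2^d$ (Theorem 5).

### A. Related Work

The player in [1] stores densities with unlimited precision. We count bits and allow an arbitrary perturbation model. Work on corrupted observations, such as [5], leaves the memory intact. For reliable memory, Srinivas et al. [6] and Peng and Rubinstein [7] determined the tradeoff between memory and regret for experts. Theorem 4 gives a counterpart for unreliable memory.

The closest precedent for Theorem 1 is due to Niesen, Fragouli and Tuninetti [8]. They show that a cascade of identical stochastic channels with fixed blocklength approaches the zero-error rate as its length tends to infinity. That convergence can take a number of steps exponential in the blocklength. For adversarial channels, we show that logarithmically many steps suffice. List decoding for adversarial channels and networks is studied in [9]–[11]. We know of no earlier bound like Theorem 1 for relays of bounded size.

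Our proofs borrow several ideas. Impersonating a second legitimate input is the symmetrization attack of [12]. The fact that a short string cannot depend strongly on each of many independent inputs is central to Drucker's work on instance compression [13]. Our inputs are dependent, and we control this with a tree of conditionally independent couplings, a device also used by Szegedy [14]. The couplings come from matrix scaling [15] and the Motzkin–Straus theorem [16]; see [17] for related entropy arguments. We also use rejection sampling as in [18], a planted-expert argument in the spirit of [6] and [19], and weight floors as in [20].

### B. Organization of the Paper

Section II defines the game. Section III proves the two information-theoretic results, and Section IV derives the regret bounds. Section V concludes. The appendices contain the remaining proofs.

## II. PROBLEM SETUP AND PRELIMINARIES

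In this section, we define the memory and the game, and then state a coupling lemma. Logarithms written $\log$ and information quantities are in base two unless stated otherwise.

**Definition 1:** A *memory* $\mathcal M$ is a finite set $\Omega$ of states, with $S=\log|\Omega|\ge1$, together with a set $B(s)\subseteq\Omega$ containing $s$ for each $s\in\Omega$. A *perturbation* replaces $s$ by an element of $B(s)$. Two states are *confusable*, written $s\sim s'$, if $B(s)\cap B(s')\ne\emptyset$. Let $\alpha$ be the largest size of a set with no two distinct confusable states, and let $c=\log\alpha$.

Using such a set as a code, and decoding on every round, gives a reliable memory with $\alpha$ states. Two examples will recur.

- *Bit flips.* Here $\Omega=\{0,1\}^S$ and a perturbation flips at most $\rho S$ bits. For fixed $\rho>1/4$, the Plotkin bound gives $c=O(1)$.
- *Duplicated memory.* There are two registers of $S/2$ bits, and a perturbation overwrites either one. Any states $(a,b)$ and $(a',b')$ can both become $(a,b')$, so $c=0$. This is a finite analog of the two distributions averaged in [1].

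Let $\mathcal X$ be a decision set and $\mathcal F$ a class of functions from $\mathcal X$ to $[0,1]$. Nature fixes $f_1,\dots,f_T\in\mathcal F$. The player then draws a read-only seed from a countable set, which determines its initial state. Round $t$ proceeds as follows.

1. The adversary, knowing the seed and the past, may perturb the state. It does so on at most $k$ rounds.
2. The player draws $x_t\in\mathcal X$ from a law depending on the seed, $t$ and the state.
3. The player incurs $f_t(x_t)$ and observes $f_t$.
4. The player draws its next state from a law depending on the seed, $t$, the state, $x_t$ and $f_t$.

The player knows $T$ and $k$. The minimax expected regret is

$$R(\mathcal M;T,k)=\inf_{\text{player}}\ \sup_{f_1,\dots,f_T,\ u\in\mathcal X,\ \text{adversary}}\ \mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big).$$

If the state evolves deterministically, as in [1], an adversary that knows the losses can compute the state without observing it.

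The next lemma shows that any random state has a confusable copy that shares at most $c$ bits with it.

**Lemma 1:** For every distribution $\mu$ on $\Omega$, there is a positive function $g$ on its support with $\sum_s\mu(s)g(s)\le\sqrt\alpha$ such that

$$\pi(s,s')=\mu(s)\mu(s')\,g(s)g(s')\,\mathbf 1\{s\sim s'\}$$

is a distribution with both marginals equal to $\mu$. Moreover, $\mathbb E_\pi\log\big(g(s)g(s')\big)\le c$.

*Proof:* See Appendix A.

## III. INFORMATION LOSS UNDER ADVERSARIAL PERTURBATIONS

In this section, we set the losses aside and ask what survives $m\ge1$ perturbations. We first construct an attack, and then analyze it in two ways.

Fix arbitrary Markov kernels $Q_1,\dots,Q_m$ on $\Omega$, representing the player's updates. The initial state is $U_0$. At step $j$, the adversary replaces $U_{j-1}$ by some $y\in B(U_{j-1})$, and then $U_j$ is drawn from $Q_j(\cdot\mid y)$.

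An *attack* is a randomized rule for making these replacements from the states seen so far. It induces a channel $W$ from $U_0$ to $U_m$. The set $\mathcal W$ of these channels is the convex hull of the finitely many channels induced by deterministic rules. It is therefore compact and convex.

### A. The Tree Attack

For $s\sim s'$, fix $\varphi(s,s')=\varphi(s',s)\in B(s)\cap B(s')$. Fix a law $\mu$ for $U_0$. Inductively, let $\mu_j$ be the law of $U_j$, and let $g_j$ and $\pi_j$ be given by Lemma 1 for $\mu_j$.

When $U_j=s$, the *tree attack* draws $s'$ from $\pi_j(\cdot\mid s)$ and writes $\varphi(s,s')$. It leaves states outside the support of $\mu_j$ unchanged.

To analyze the attack, we define a law $\Gamma_j$ on labelings of the complete binary tree of height $j$ by states. Let $\Gamma_0=\mu$. Under $\Gamma_{j+1}$, the two subtrees $\tau,\tau'$, with root labels $s,s'$, have joint law

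$$\Gamma_j(\tau)\,\Gamma_j(\tau')\,g_j(s)g_j(s')\,\mathbf 1\{s\sim s'\},\tag{1}$$

and the new root label is drawn from $Q_{j+1}(\cdot\mid\varphi(s,s'))$.

By induction, the root label under $\Gamma_j$ has law $\mu_j$. Hence each subtree in (1) has marginal $\Gamma_j$, and given $\tau$, the label $s'$ has law $\pi_j(\cdot\mid s)$. The same holds with the subtrees exchanged. This gives the following property.

**(P)** Under $\Gamma_m$, the labels on the path from *any* fixed leaf to the root have the law of $(U_0,\dots,U_m)$ under the tree attack.

Thus one final state must serve $2^m$ different pasts equally well.

### B. Decay to the Zero-Error Capacity

**Theorem 1:** For every memory and all kernels $Q_1,\dots,Q_m$, there is an attack such that, for every law of $U_0$,

$$I(U_0;U_m)\le c+2^{-m}(S-c).\tag{2}$$

**Remark 1:** The bound is sharp to within $m$ bits. Take $c$ reliable bits and a duplicated memory with registers of $2^{m-1}\ell$ bits. Fill the reliable bits uniformly, and write an independent uniform $\ell$-bit message at the start of both registers.

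At step $j<m$, concatenate the first $2^{j-1}\ell$ bits of the two registers and write the result into both. At step $m$, do nothing. Under any attack, the final state lists $2^m$ strings, one of which is the message. Hence

$$I(U_0;U_m)\ge c+\ell-m=c+2^{-m}(S-c)-m.$$

**Remark 2:** Consider bit flips with fixed $\rho\in(1/4,1/2)$. A uniform state retains at least $(1-h_2(\rho))S$ bits through one perturbation, where $h_2$ is the binary entropy. By (2), $\lceil\log S\rceil$ perturbations can leave only $O(1)$ bits, however the state is re-encoded between them.

*Proof of Theorem 1:* First fix $\mu$ and use the tree attack. Let $L^{(j)}$ be the vector of leaf labels under $\Gamma_j$, and put

$$D_j=2^jH(\mu)-H(L^{(j)}).$$

By (1) and Lemma 1, $I(\tau;\tau')=\mathbb E\log(g_j(s)g_j(s'))\le c$. The leaf vectors of the two subtrees therefore share at most $c$ bits, so $D_{j+1}\le2D_j+c$. Since $D_0=0$, we get $D_m\le(2^m-1)c$.

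Write $L=L^{(m)}$ and let $Y$ be the root label. By (P) and subadditivity of entropy,

$$\begin{aligned}2^mI(U_0;U_m)&=2^mH(\mu)-\sum_iH(L_i\mid Y)\\&\le2^mH(\mu)-H(L\mid Y)\\&=D_m+I(L;Y)\ \le\ (2^m-1)c+S.\end{aligned}$$

So for each $\mu$, some $W\in\mathcal W$ satisfies (2). Mutual information is continuous, concave in $\mu$ and convex in $W$. The minimax theorem [21] gives one $W\in\mathcal W$ that works for all $\mu$. ∎

### C. Reduction to a Small Reliable Memory

Mutual information is an average quantity. To treat arbitrary games, we need a bound on the number of states.

**Theorem 2:** Let $0<\delta<1$ and $\delta2^m\ge S+\log(1/\delta)$. For every memory and all kernels $Q_1,\dots,Q_m$, there are an attack with channel $W$ and a random map $\Phi:\Omega\to\Omega$ such that:

- every realization of $\Phi$ takes at most $3\alpha m^2/\delta^4$ values;
- for every $s$, the law of $\Phi(s)$ is within $4\delta$ of $W(\cdot\mid s)$ in total variation.

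*Proof:* Fix $\mu$, let $W$ be the channel of the tree attack, and let $\nu=\mu_m$. Set

$$G=m\sqrt\alpha/\delta,\qquad\Lambda=2eG^2/\delta,\qquad E_y=\{s:W(y\mid s)>\Lambda\nu(y)\}.$$

Since $\nu(y)=\sum_s\mu(s)W(y\mid s)$, we have $\mu(E_y)\le1/\Lambda$.

*1) Joint law of a set of leaves.* In a tree of height $j$, call a leaf *good* if, for each $i<j$, the label at height $i$ on its path to the root has $g_i\le G$. By (P), Lemma 1 and Markov's inequality, a fixed leaf of the full tree is good with probability at least $1-\delta$.

We claim that, for any $r\ge1$ distinct leaves and any states $s_1,\dots,s_r$,

$$\Pr[\text{the leaves are good and have labels }s_1,\dots,s_r]\le G^{2(r-1)}\prod_{i=1}^r\mu(s_i).\tag{3}$$

We use induction on the height, the case of height zero being immediate. If all $r$ leaves lie in one subtree, apply the hypothesis to that subtree. Otherwise, they split into groups of sizes $r_1,r_2\ge1$. On the event in (3), the factor $g_j(s)g_j(s')$ in (1) is at most $G^2$. The hypothesis then gives the coefficient $G^2G^{2(r_1-1)}G^{2(r_2-1)}=G^{2(r-1)}$.

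*2) The likelihood ratio is rarely large.* Let $r=\lceil\delta2^m\rceil$. Apply (3) with a union bound over $y$ and over sets of $r$ leaves. The probability that some $E_y$ contains the labels of $r$ good leaves is at most

$$2^S\binom{2^m}{r}\Big(\frac{G^2}{\Lambda}\Big)^r\le2^S\Big(\frac{eG^2}{\delta\Lambda}\Big)^r=2^{S-r}\le\delta.$$

Outside this event, fewer than $\delta2^m$ good leaves have labels in $E_Y$, where $Y$ is the root label. Including the leaves that are not good, the expected fraction of leaves with labels in $E_Y$ is at most $3\delta$. By (P),

$$\Pr[U_0\in E_{U_m}]\le3\delta.\tag{4}$$

*3) Rejection sampling.* Let $K=\lceil\Lambda\ln(1/\delta)\rceil$. Since $e\ln(1/\delta)\le1/\delta$, we have $K\le3\alpha m^2/\delta^4$. Draw $Y_1,\dots,Y_K$ from $\nu$ and $\xi_1,\dots,\xi_K$ uniformly from $[0,1]$, all independently. Let $\Phi(s)=Y_i$ for the first $i$ with $\xi_i\Lambda\nu(Y_i)\le W(Y_i\mid s)$, and let $\Phi(s)=Y_1$ if there is no such $i$.

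With $w_s(y)=\min\{W(y\mid s),\Lambda\nu(y)\}$, each trial accepts $y$ with probability $w_s(y)/\Lambda$, and rejects with probability at least $1-1/\Lambda$. Thus

$$\Pr[\Phi(s)=y]\ge\frac{w_s(y)}\Lambda\sum_{i=0}^{K-1}\Big(1-\frac1\Lambda\Big)^i\ge(1-\delta)w_s(y).$$

The total variation distance at $s$ is therefore at most $\delta+1-\sum_yw_s(y)$. By (4), its average under $\mu$ is at most $4\delta$.

*4) Removing the dependence on $\mu$.* Let $\mathcal W'$ be the convex hull of the deterministic maps with at most $K$ values. The function

$$\sum_s\mu(s)\,\|W(\cdot\mid s)-W'(\cdot\mid s)\|_{\rm TV}$$

is continuous, linear in $\mu$ and convex in $(W,W')\in\mathcal W\times\mathcal W'$. By the minimax theorem, one pair makes it at most $4\delta$ for all $\mu$, including point masses. ∎

## IV. WORST-CASE EXPECTED REGRET ANALYSIS

We now return to the game. We first prove the separation theorem, and then compute the regret in two standard problems.

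### A. Separation of Coding and Learning

Consider an unperturbed game with $J$ blocks of $n$ rounds. The player has a seed and remembers everything within a block, but carries only one of $K$ values to the next block. Let $V(K;n,J)$ be its minimax regret. In particular, $V(K;1,J)$ is the minimax regret over $J$ rounds with a reliable $K$-state memory.

**Theorem 3:** Suppose $\mathcal F$ contains a constant function. For any memory and $T\ge2$, put

$$m=\big\lceil\log\big(4T^2(S+\log4T^2)\big)\big\rceil,\qquad K=768\,\alpha m^2T^8.$$

If $J(n+m)\le T$ and $Jm\le k$, then $R(\mathcal M;T,k)\ge V(K;n,J)-1$. Moreover,

$$V\Big(K;1,\Big\lfloor\frac T{m+1}\Big\rfloor\Big)-1\ \le\ R(\mathcal M;T,T)\ \le\ V(\alpha;1,T).\tag{5}$$

**Remark 3:** Here $m=O(\log ST)$ and $\log K=c+O(\log mT)$. The right side of (5) is attained by designing the code and the learner separately. The left side converts any lower bound for reliable memory that allows a seed into a lower bound for every perturbation model.

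*Proof:* The upper bound follows by storing the state in a zero-error code. The lower bound in (5) is the case $n=1$ of the first claim.

For that claim, fix a player on $\mathcal M$. Given $J$ blocks of losses, insert $m$ rounds of constant loss after each block, and pad to length $T$ with constant losses. The added rounds contribute no regret.

For each seed, the updates in the $j$th inserted stretch are fixed kernels. Apply Theorem 2 to them with $\delta=1/(4T^2)$. This gives an attack and a random map $\Phi_j$, neither depending on the losses in the blocks. The attacks use at most $Jm\le k$ perturbations in total.

Define a player for the block game whose seed consists of the original seed and conditionally independent draws of $\Phi_1,\dots,\Phi_J$. It simulates the original player within each block. If block $j$ ends in state $s$, it stores the index of $\Phi_j(s)$ in the range of $\Phi_j$ and resumes from $\Phi_j(s)$. This needs at most $3\alpha m^2/\delta^4=K$ values.

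For every loss sequence, the two executions can be coupled to agree on all blocks except with probability $4\delta J$. Their expected regrets differ by at most $4\delta JT\le1$. ∎

### B. Prediction With Expert Advice

Let $\mathcal X=\{1,\dots,N\}$ and $\mathcal F=\{0,1\}^N$.

**Theorem 4:** Let $N\ge16$, $T\ge4$, $k\le T/4$ and $m=\lceil\log2S\rceil$. For every memory,

$$R(\mathcal M;T,k)\ge\frac1{114}\sqrt{T\Big(1+\min\Big\{\frac km,\frac N{c+1}\Big\}\Big)}.\tag{6}$$

Suppose also that $N$ and $T$ are sufficiently large, $S\ge N\log(T+1)$, and $c$ exceeds a fixed polynomial in $\log NT$. Then, up to factors polylogarithmic in $N$, $T$ and $S$, the minimax regret is

$$\sqrt{T\big(1+\min\{k,N/c\}\big)}.$$

*Proof:* See Appendix B.

### C. Affine Losses and the Value of Averaging

Let $\mathcal X=[-1,1]^d$, let $\mathcal F$ consist of all affine maps from $\mathcal X$ to $[0,1]$, and put $b=d\log(2T+1)$.

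**Theorem 5:** Let $T\ge4$ and $k\le T/4$.

(a) For every memory with $c\le d/4$, and with $m=\lceil\log(2+8S/d)\rceil$,

$$R(\mathcal M;T,k)\ge\frac1{136}\min\Big\{T,\sqrt{dT(1+k/m)}\Big\}.$$

(b) If $S\ge b$, then $R(\mathcal M;T,k)\le3\sqrt{dT(k+1)}$. If $c\ge b$, then $R(\mathcal M;T,k)\le3\sqrt{dT}$.

(c) For the duplicated memory with $256b^2\le S\le2^d$,

$$R(\mathcal M;T,k)=\Theta\Big(\min\Big\{T,\sqrt{dT\big(1+k/\log S\big)}\Big\}\Big),$$

with universal constants.

*Proof:* See Appendix C.

**Remark 4:** Part (c) is attained by a truncated form of the averaging idea in [1]. Thus averaging helps even when no bit can be stored reliably, but its benefit is only logarithmic in the memory size. The lower bounds in Theorems 4 and 5 use perturbation times that are fixed in advance and, as required in [1], nonconsecutive.

## V. CONCLUSION

Against an adversary that sees the state, a finite memory can hold substantially more than its zero-error capacity for only logarithmically many perturbations. This gives a separation theorem for persistent perturbations, and it determines the dependence on $k$ in two standard games, in the stated ranges. For general games and intermediate $k$, we have proved only the one-sided comparison in Theorem 3. Our attacks need not be efficient, and the case of computationally bounded adversaries remains open.

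## APPENDIX A
## PROOF OF LEMMA 1

Over positive vectors $v$ indexed by the support of $\mu$, minimize

$$\Psi(v)=\frac12\sum_{s\sim s'}v_sv_{s'}-\sum_s\mu(s)\ln v_s,$$

where the first sum is over ordered pairs. Since $s\sim s$, we have $\Psi(v)\ge\sum_s(v_s^2/2-\mu(s)\ln v_s)$. This tends to infinity if any coordinate tends to zero or infinity, so a minimizer exists. At the minimizer,

$$v_s\sum_{s'\sim s}v_{s'}=\mu(s).$$

With $g=v/\mu$, this says that both marginals of $\pi$ equal $\mu$.

The Motzkin–Straus theorem [16] states that a graph with adjacency matrix $A$ and independence number at most $\alpha$ satisfies $v^\top(I+A)v\ge(\sum_sv_s)^2/\alpha$ for all $v\ge0$. For the confusability graph, the left side is $\sum\pi(s,s')=1$. Hence $\mathbb E_\mu g=\sum_sv_s\le\sqrt\alpha$. By Jensen's inequality, $\mathbb E_\pi\log(g(s)g(s'))=2\,\mathbb E_\mu\log g\le c$. ∎

## APPENDIX B
## PROOF OF THEOREM 4

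*1) Schedule.* Use $J=\lfloor k/m\rfloor+1$ blocks of $n=\lfloor T/(2J)\rfloor\ge1$ rounds. Separate consecutive blocks by $2m$ rounds of constant loss, and pad the end with constant losses. This fits in $T$ rounds, and

$$nJ\ge T/4,\qquad J\ge(1+k/m)/2.\tag{7}$$

Condition on the seed. In each separating stretch, perturb every other round using Theorem 1, with two updates forming one kernel. The channel from the end of a block to the start of the next then has capacity at most $c+2^{-m}S$, which here is at most $c+1$. This adversary does not depend on the losses in the blocks, so we may choose those losses at random.

*2) The planted expert stays hidden.* Under $P_0$, all losses in the blocks are independent fair bits. For a given block, put

$$\Delta_i=\sum_t\big(\tfrac12-f_t(i)\big),\qquad\sigma_i=\operatorname{sign}\Delta_i,$$

with $\operatorname{sign}0=0$. Under $P_i$, the blocks are independent, and each has density $1+\gamma\sigma_i$ with respect to $P_0$. We take

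$$\bar c=\min\{N,c+1\},\qquad\gamma=\tfrac14\min\big\{1,\sqrt{N/(J\bar c)}\big\}.$$

Let $Y_j$ be the state at the start of block $j$. Its transition probabilities under $P_i$ are those under $P_0$ multiplied by $1+\gamma\hat\sigma_i$, where $\hat\sigma_i=\mathbb E_0[\sigma_i\mid Y_j,Y_{j+1}]$. We have $\mathbb E_0\hat\sigma_i=0$, and $-\ln(1+x)\le-x+x^2$ for $x\ge-1/2$. So each transition contributes at most $\gamma^2\mathbb E_0\hat\sigma_i^2$ nats to the divergence $D(P_0\|P_i)$ between the laws of $(Y_1,\dots,Y_J)$.

Under $P_0$, the signs are independent given $Y_j$. Pinsker's inequality and the capacity bound give

$$\sum_i\mathbb E_0\hat\sigma_i^2\le2\ln2\sum_iI(\sigma_i;Y_{j+1}\mid Y_j)\le2\ln2\;I(\sigma;Y_{j+1}\mid Y_j)\le2(c+1).$$

The left side is also at most $N$, and hence at most $2\bar c$. Let $\varepsilon_i$ be the total variation distance between the laws of $(Y_1,\dots,Y_J)$ under $P_0$ and $P_i$. Pinsker's and Jensen's inequalities yield

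$$\frac1N\sum_i\varepsilon_i\le\gamma\sqrt{J\bar c/N}\le\frac14.$$

*3) Regret in a block.* Put $G_l=\sum_t\mathbf 1\{x_t=l\}(\tfrac12-f_t(l))$, summing over block $j$. The regret against $i$ in this block is $\Delta_i-\sum_lG_l$. We have $\mathbb E_iG_l=0$ for $l\ne i$. By the sharp Khintchine inequality [22],

$$\mathbb E_i\Delta_i=\gamma\,\mathbb E_0|\Delta_i|\ge\gamma\sqrt{n/8}.$$

Let $p_i(y)$ be the expected fraction of the block in which $i$ is played, under $P_0$ and given $Y_j=y$. Under $P_0$, $G_i$ is a sum of martingale differences with conditional second moment $np_i(y)/4$. Hence

$$\mathbb E_i[G_i\mid Y_j=y]=\gamma\,\mathbb E_0[\sigma_iG_i\mid Y_j=y]\le\frac\gamma2\sqrt{np_i(y)}.$$

Since $\sum_ip_i(y)=1$,

$$\frac1N\sum_i\mathbb E_i\sqrt{p_i(Y_j)}\le\frac1{\sqrt N}+\frac1N\sum_i\varepsilon_i\le\frac12.$$

Averaged over $i$, the regret per block is at least $\gamma\sqrt n\,(8^{-1/2}-1/4)\ge\gamma\sqrt n/10$. Summing over blocks and using (7) gives at least $\frac1{80}\sqrt{T\min\{J,N/\bar c\}}$. Finally, (7) and $N/\bar c\ge(1+N/(c+1))/2$ give (6).

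*4) Upper bounds.* Theorem 1.1 of [7] states the following. For large $N,T$ and $\mathrm{polylog}(NT)\le s\le N$, an algorithm with $s$ bits has regret $\tilde O(\sqrt{NT/s})$ against oblivious losses, with probability $1-(NT)^{-\omega(1)}$. Run it inside a zero-error code with $s=\min\{\lfloor c\rfloor,N\}$. This gives expected regret $\tilde O(\sqrt{T(1+N/c)})$.

It remains to obtain $O(\sqrt{(k+1)T\ln NT})$. Let $\eta=\sqrt{(k+1)\ln(NT)/T}$. We may assume $\eta\le1$, since otherwise the bound is trivial. Let $A=\lceil\ln(NT)/\eta\rceil\le T$. Store $z\in\{0,\dots,A\}^N$, reading unused states as zero. Play $i$ with probability $p(i)\propto e^{-\eta z_i}$, and update

$$z_i\leftarrow\min\Big\{A,\ z_i+f(i)-\min_l\big(z_l+f(l)\big)\Big\}.$$

Before truncation at $A$, the total weight is at least one. Truncation lowers no weight and adds at most $Ne^{-\eta A}\le1/T$ to the total. By Hoeffding's lemma, the next distribution $p'$ satisfies

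$$\ln p'(u)\ge\ln p(u)+\eta\big(\langle p,f\rangle-f(u)\big)-\eta^2/8-1/T.\tag{8}$$

In every state, $\ln p(u)\ge-\eta A-\ln N$. Summing (8) between perturbations bounds the regret by $(k+1)(A+\ln N/\eta)+\eta T/8+1/\eta$, which has the required order. ∎

## APPENDIX C
## PROOF OF THEOREM 5

*Part (a).* Use the schedule and adversary of Appendix B with the present $m$. The channel between blocks has capacity at most $d/4+d/8$.

Draw $\theta$ uniformly from $\{-1,1\}^d$, and let $\gamma=\min\{1,\sqrt{d/(8n)}\}$. On each round of a block, independently draw a uniform coordinate $i$ and a sign $\sigma$ with mean $-\gamma\theta_i$. The loss is $f(x)=(1+\sigma x_i)/2$. Given $\theta$, a decision $x$ has expected regret $\frac\gamma2(1-\langle\theta,x\rangle/d)$ against $\theta$.

Fix a round. Let $Z$ consist of the state at the start of its block and the losses seen since then. These components are independent given $\theta$, and each loss carries $1-h_2((1+\gamma)/2)\le\gamma^2$ bits about $\theta$. Therefore

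$$\sum_iI(\theta_i;Z)\le I(\theta;Z)\le3d/8+n\gamma^2\le d/2.$$

The decision depends on $\theta$ only through $Z$. By Pinsker's and Jensen's inequalities,

$$\frac{\mathbb E\langle\theta,x\rangle}d\le\frac1d\sum_i\mathbb E\big|\mathbb E[\theta_i\mid Z]\big|\le\sqrt{\ln2}<\frac56.$$

Each round in a block thus costs at least $\gamma/12$, for a total of at least $\gamma T/48$. Since $n\le T/(1+k/m)$, part (a) follows.

*Part (b).* Every loss has the form $a+\langle v,x\rangle/2$ with $\|v\|_1\le1$. The player replaces it by a random loss $(1+\sigma x_i)/2$, where $\sigma\in\{-1,0,1\}$ and $\mathbb E[\sigma e_i]=v$. This preserves expected regret, so it suffices to prove pathwise bounds for losses of this form.

A *counter* stores $z\in\{-A,\dots,A\}^d$, plays $z/A$, and replaces $z_i$ by $z_i-\sigma$, clipped to $[-A,A]$. This is projected gradient descent [2]. From any starting point, its regret over $\ell$ rounds is at most $dA+\ell/(4A)$.

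If the counter is reset arbitrarily at most $r$ times, take $A=\lceil\sqrt{T/(d(r+1))}\rceil\le T$. Its regret is then at most

$$3\sqrt{dT(r+1)},\tag{9}$$

where we use the trivial bound $T$ if $d(r+1)>T$. The counter has at most $2^b$ states. Store it directly with $r=k$, reading unused states as zero, or store it in a zero-error code with $r=0$.

*Part (c).* The lower bound follows from (a), since $c=0$ and $m=O(\log S)$.

For the upper bound, let $h=\lfloor(\log S)/4\rfloor$ and $\eta=\sqrt{8(k+1)/T}$. Choose $A$ as in (b) for $r=\lfloor k/h\rfloor$. Each register holds a nonempty list of counters. Each counter has an age $a\in\{0,\dots,h-1\}$ and a weight in $(0,1]$ that is a multiple of $2^{-h}/T$. At most $2^a$ counters have age $a$.

The initial list has one counter, with value zero, age zero and weight one. Invalid register contents are read as this list.

**Algorithm 1: Truncated Averaging (one round)**

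1. Read both lists and normalize the weights of each. If the lists agree, use either one and go to step 4.
2. Form their multiset union, halve all weights, and increase all ages by one.
3. Replace the counters of age $h$, if any, by a single counter with value zero, age zero and their total weight.
4. Play the weighted average of the counters' decisions.
5. Multiply each weight by $e^{-\eta f(z/A)}$, and then update each counter $z$.
6. Normalize the weights, round them up to multiples of $2^{-h}/T$, and write the list into both registers.

Steps 2 and 3 preserve the limit on the number of counters of each age. Reserving $2^a$ slots for age $a$, and marking empty slots by weight zero, a list needs at most

$$2^h(2b+h)\le S^{1/4}\big(\sqrt S/8+\sqrt S/8\big)\le S/2$$

bits. Here we used $S\ge256b^2\ge256$.

Follow the initial counter through the game. At a perturbation, follow its copy in the intact register. In step 3, follow its replacement. Ages increase only on perturbed rounds, so this counter is reset at most $\lfloor k/h\rfloor$ times, and (9) applies to it.

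Each perturbation lowers the natural logarithm of its normalized weight by at most $\ln2$. Rounding adds at most $1/T$ to the total weight, so (8) holds for this counter on every round. The player's loss therefore exceeds the counter's by at most

$$\frac{k\ln2+1}\eta+\frac{\eta T}8\le\sqrt{(k+1)T}.$$

The total regret is at most $3\sqrt{dT(1+k/h)}+\sqrt{(k+1)T}$, and also at most $T$. Since $h=\Theta(\log S)$ and $\log S\le d$, this matches the lower bound. ∎

## REFERENCES

[1] M. A. Donmez, M. Raginsky, and A. C. Singer, "Online optimization under adversarial perturbations," *IEEE J. Sel. Topics Signal Process.*, vol. 10, no. 2, 2016.

[2] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[3] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[4] C. E. Shannon, "The zero error capacity of a noisy channel," *IRE Trans. Inf. Theory*, 1956.

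[5] T. Lykouris, V. Mirrokni, and R. Paes Leme, "Stochastic bandits robust to adversarial corruptions," in *Proc. STOC*, 2018.

[6] V. Srinivas, D. P. Woodruff, Z. Xu, and S. Zhou, "Memory bounds for the experts problem," in *Proc. STOC*, 2022.

[7] B. Peng and A. Rubinstein, "Near optimal memory-regret tradeoff for online learning," arXiv:2303.01673, 2023.

[8] U. Niesen, C. Fragouli, and D. Tuninetti, "On capacity of line networks," *IEEE Trans. Inf. Theory*, 2007.

[9] B. L. Hughes, "The smallest list for the arbitrarily varying channel," *IEEE Trans. Inf. Theory*, 1997.

[10] O. Kosut and J. Kliewer, "Equivalence for networks with adversarial state," arXiv:1404.6701, 2014.

[11] J. Wullschleger, "Zero-error communication over networks," arXiv:cs/0407004, 2004.

[12] I. Csiszár and P. Narayan, "The capacity of the arbitrarily varying channel revisited: Positivity, constraints," *IEEE Trans. Inf. Theory*, 1988.

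[13] A. Drucker, "New limits to classical and quantum instance compression," *SIAM J. Comput.*, 2015.

[14] B. Szegedy, "An information theoretic approach to Sidorenko's conjecture," arXiv:1406.6738, 2014.

[15] R. Sinkhorn, "A relationship between arbitrary positive matrices and doubly stochastic matrices," *Ann. Math. Statist.*, 1964.

[16] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.*, 1965.

[17] T.-W. Chao and H.-H. H. Yu, "When entropy meets Turán: New proofs and a hypergraph Turán theorem," preprint, 2024.

[18] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, 2010.

[19] O. Shamir, "Fundamental limits of online and distributed algorithms for statistical learning and estimation," in *Proc. NIPS*, 2014.

[20] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Mach. Learn.*, 1998.

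[21] M. Sion, "On general minimax theorems," *Pacific J. Math.*, 1958.

[22] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Math.*, 1976.
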